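\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{lmodern}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[round,semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\lmax}{\lambda_{\max}}

\title{An elementary proof that two optimal completions coincide for pairwise comparison matrices of order four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\small ``\emph{The characteristic polynomial of a positive reciprocal matrix has some noteworthy properties.}''\footnote{~Source: \citet[Abstract]{SODN1998}.}}

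\begin{abstract}
\noindent
The gaps of an incomplete pairwise comparison matrix can be filled by logarithmic least squares or by minimising the dominant eigenvalue. Csat\'o, \'Agoston, and Boz\'oki have shown, by case analysis and computer algebra, that the two completions agree for four alternatives if the graph of known comparisons is connected. We give a short proof that can be checked by hand and treats all patterns of missing entries at once. The characteristic polynomial depends only on two sums of cycle products, and the logarithmic least squares completion minimises both. The uniqueness of the two completions follows from the same argument.

\medskip
\noindent \emph{Keywords}: characteristic polynomial; cycle product; eigenvalue method; incomplete pairwise comparisons; logarithmic least squares method

\medskip
\noindent \textbf{\emph{MSC} class}: 15A83, 90B50, 91B08

\medskip
\noindent \textbf{\emph{JEL} classification number}: C44, D71
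\end{abstract}

\section{Introduction} \label{Sec1}

Priorities are usually derived from a pairwise comparison matrix by the eigenvector method \citep{Saaty1977} or by the logarithmic least squares method \citep{CW1985}. Each of them suggests a way to estimate judgements that are not available. The first calls for making the dominant eigenvalue as small as possible \citep{SOD1998, SO2002}. The second fits weights to the known entries and inserts their ratios into the empty positions. \citet{BFR2010} prove that either completion is unique exactly when the known comparisons form a connected graph.

\citet[Theorem~1]{CAB2024} have discovered that the two completions are identical for four alternatives. Their proof brings the matrix to a normal form with three parameters, and imports the uniqueness result and the strict convexity of the dominant eigenvalue in logarithmic variables from \citet{BFR2010}. It then solves the least squares problem for four patterns of missing entries. In three of these cases, the derivatives of the eigenvalues are shown to vanish by symbolic computation. Later works \citep{AC2025, CB2026} refer to the original paper for the result, and we are not aware of any other proof.

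This note proves the theorem without a normal form, case distinctions, or computer algebra. No eigenvalue is differentiated, and neither the convexity nor the uniqueness theorem of \citet{BFR2010} is used. The key observation is that a missing comparison lies on two cycles of length three and on two cycles of length four, and logarithmic least squares makes the products along each pair reciprocal.

Several ingredients come from earlier work. \citet{SOD1998} express a coefficient of the characteristic polynomial by the products along cycles of length three, and propose optimising this coefficient to estimate a missing entry; see also \citet{SO2002}. The whole polynomial is known for order four \citep{SO2021, FF2022} and appears, in other coordinates, in the original proof. The logarithmic parametrisation of the missing entries is taken from \citet{BFR2010}. The plan of checking first-order conditions at the least squares solution is due to \citet{CAB2024}. Our contribution is to apply this plan to the two sums of cycle products, where the terms of each derivative cancel in pairs.

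Section~\ref{Sec2} fixes the notation, Section~\ref{Sec3} contains the proof, and Section~\ref{Sec4} concludes.

\section{Basic mathematical definitions} \label{Sec2}

Throughout, the symbol $\ast$ stands for an unknown judgement.

\begin{definition} \label{Def1}
\emph{Incomplete pairwise comparison matrix}:
An $n \times n$ matrix $\bA = [a_{ij}]$ with unit diagonal is an \emph{incomplete pairwise comparison matrix} if, for any $i \neq j$, either $a_{ij} = a_{ji} = \ast$, or both entries are positive numbers and $a_{ij} a_{ji} = 1$. Its \emph{graph} $G$ has the vertices $1, \dots, n$, and two distinct vertices $i,j$ are adjacent if $a_{ij} \neq \ast$.
\end{definition}

\begin{definition} \label{Def2}
\emph{Completion}:
A positive matrix $\bC = [c_{ij}]$ is a \emph{completion} of $\bA$ if $c_{ij} c_{ji} = 1$ for all $i,j$, and $c_{ij} = a_{ij}$ whenever $a_{ij} \neq \ast$.
\end{definition}

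\begin{definition} \label{Def3}
\emph{Logarithmic least squares optimal completion}:
Let the positive vector $\mathbf{w} = [w_i]$ minimise
\begin{equation} \label{eq_LLS}
\sum_{i,j: \, a_{ij} \neq \ast} \left( \log a_{ij} - \log w_i + \log w_j \right)^2 .
\end{equation}
The completion $\bB = [b_{ij}]$ with $b_{ij} = w_i / w_j$ in all missing positions is called \emph{logarithmic least squares optimal}.
\end{definition}

Such a completion exists because minimising \eqref{eq_LLS} is a linear least squares problem in the variables $\log w_i$.

By Perron's theorem, a positive matrix $\bC$ has a positive eigenvalue $\lmax(\bC)$ with a positive eigenvector, and no eigenvalue has a greater modulus \citep[Section~8.2]{HJ2013}. This is the only fact about positive matrices that we need.

\begin{definition} \label{Def4}
\emph{Eigenvalue optimal completion}:
A completion of $\bA$ is \emph{eigenvalue optimal} if it minimises $\lmax$ among all completions of $\bA$.
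\end{definition}

\begin{definition} \label{Def5}
\emph{Cycle product}:
Distinct indices $i_1, \dots, i_r$ determine the directed \emph{$r$-cycle} $(i_1 \dots i_r)$ with arcs $i_1 \to i_2 \to \dots \to i_r \to i_1$. Cycles with the same arcs are identified. The \emph{product} of this cycle in a completion $\bC$ is $c_{i_1 i_2} c_{i_2 i_3} \cdots c_{i_r i_1}$. The sum of the products of all $r$-cycles is denoted by $S_r(\bC)$.
\end{definition}

Reversing a cycle replaces its product by the reciprocal.

\begin{example} \label{Examp1}
Let $n=4$. The eight $3$-cycles are $(123)$, $(124)$, $(134)$, $(234)$, and their reverses. The six $4$-cycles are $(1234)$, $(1243)$, $(1324)$, and their reverses. The arc $1 \to 2$ lies on two cycles of each length: $(123)$, $(124)$ and $(1234)$, $(1243)$.
\end{example}

\section{The main result} \label{Sec3}

For three alternatives, a connected graph with a missing edge is a path, and both methods choose $a_{ij} a_{jk}$ for the unknown entry $a_{ik}$ \citep[Section~3]{CAB2024}. The first substantial case is therefore $n=4$.

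\begin{theorem}[\citealp{CAB2024}] \label{Theo1}
Let $\bA$ be an incomplete pairwise comparison matrix of order four with a connected graph $G$ and any number of missing entries. Then $\bA$ has exactly one logarithmic least squares optimal completion and exactly one eigenvalue optimal completion, and these matrices are equal.
\end{theorem}

\begin{proof}
Let $\bB$ be a logarithmic least squares optimal completion, generated by the vector $\mathbf{w}$. It suffices to show that $\lmax(\bC) > \lmax(\bB)$ for every completion $\bC \neq \bB$. Indeed, $\bB$ is then the only eigenvalue optimal completion, so there is only one choice for $\bB$, too.

\medskip
\noindent
\textbf{Step 1: An identity for each missing entry} \\
The derivative of \eqref{eq_LLS} with respect to $\log w_i$ is zero at the optimum, that is,
\[
\sum_{h: \, a_{ih} \neq \ast} \log \left( b_{ih} w_h / w_i \right) = 0.
\]
The sum can be extended to all $h$ since $b_{ih} w_h / w_i = 1$ if $a_{ih} = \ast$. Hence the product of row $i$ of $\bB$ is $w_i^4 / (w_1 w_2 w_3 w_4)$.

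Let $a_{ij} = \ast$, and let $k, \ell$ be the other two indices. Dividing the product of row $i$ by the product of row $j$ gives $b_{ij}^2 \, b_{ik} b_{kj} \, b_{i \ell} b_{\ell j} = (w_i / w_j)^4 = b_{ij}^4$, or, equivalently,
\begin{equation} \label{eq_key}
\left( b_{ij} b_{jk} b_{ki} \right) \left( b_{ij} b_{j \ell} b_{\ell i} \right) = 1.
\end{equation}

\medskip
\noindent
\textbf{Step 2: Matrix $\bB$ minimises both $S_3$ and $S_4$} \\
Parametrise the completions by $c_{ij} = e^{t_{ij}}$ and $c_{ji} = e^{-t_{ij}}$, with one real variable for each missing pair $i<j$. Every cycle product is the exponential of an affine function of these variables, so $S_3$ and $S_4$ are convex.

Fix a missing pair $i<j$ and a length $r \in \{ 3,4 \}$. Exactly two $r$-cycles contain the arc $i \to j$. Their products in $\bB$ are
\begin{align*}
\alpha & = b_{ij} b_{jk} b_{ki}, & \beta & = b_{ij} b_{j \ell} b_{\ell i} && \text{if } r=3, \\
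\alpha & = b_{ij} b_{jk} b_{k \ell} b_{\ell i}, & \beta & = b_{ij} b_{j \ell} b_{\ell k} b_{ki} && \text{if } r=4.
\end{align*}
In both lines, $\alpha \beta = 1$ by \eqref{eq_key} and $b_{k \ell} b_{\ell k} = 1$. The only other $r$-cycles that involve $t_{ij}$ are the reverses of these two. Thus
\[
\frac{\partial S_r}{\partial t_{ij}} (\bB) = \alpha + \beta - \frac{1}{\alpha} - \frac{1}{\beta} = 0.
\]
As all partial derivatives vanish, $\bB$ minimises the convex functions $S_3$ and $S_4$.

Furthermore, a completion is determined by its $3$-cycle products: these give $c_{ik}$ from $c_{ij}$ and $c_{jk}$, so every entry can be recovered along a path of the connected graph $G$. Two distinct completions therefore differ in the exponent of at least one term of $S_3$. Since the exponential function is strictly convex, so is $S_3$. Consequently, every completion $\bC \neq \bB$ satisfies
\begin{equation} \label{eq_ineq}
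S_3(\bC) > S_3(\bB) \qquad \text{and} \qquad S_4(\bC) \geq S_4(\bB).
\end{equation}

\medskip
\noindent
\textbf{Step 3: Comparison of the dominant eigenvalues} \\
For any completion $\bC$, expand $p_{\bC}(\lambda) = \det (\lambda \mathbf{I} - \bC)$ as a sum over permutations. As $c_{ii} = 1$ and $c_{ij} c_{ji} = 1$,
\begin{equation} \label{eq_poly}
p_{\bC}(\lambda) = (\lambda - 1)^4 - 6 (\lambda - 1)^2 + 3 - (\lambda - 1) S_3(\bC) - S_4(\bC).
\end{equation}
The five terms come from the identity, the six transpositions, the three pairs of disjoint transpositions, the eight $3$-cycles, and the six $4$-cycles, respectively.

Let $\mu = \lmax(\bB)$, with positive eigenvector $\mathbf{v}$. Then $\mu > 1$ because $\mu v_1 = \sum_h b_{1h} v_h > v_1$. If $\bC \neq \bB$, it follows from \eqref{eq_ineq} and \eqref{eq_poly} that
\[
p_{\bC}(\mu) < p_{\bB}(\mu) = 0.
\]
Since $p_{\bC}(\lambda)$ is positive for large $\lambda$, it has a real root greater than $\mu$. Hence $\lmax(\bC) > \lmax(\bB)$.
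\end{proof}

The proof also identifies the common completion.

\begin{remark} \label{Rem1}
Equation~\eqref{eq_key} says that each estimated entry is the geometric mean of the two indirect comparisons:
\[
b_{ij} = \sqrt{(b_{ik} b_{kj}) (b_{i \ell} b_{\ell j})}.
\]
These equations characterise $\bB$ among the completions, as any solution is a stationary point of the strictly convex function $S_3$. For instance, if $a_{12} = a_{23} = a_{34} = 1$, $a_{14} = x$, and $a_{13} = a_{24} = \ast$, then $b_{13} = b_{24} = \sqrt{x}$.\footnote{~This is Case~3 of the original proof. The value $x^{3/4}$ printed for $b_{24}$ in the arXiv version of \citet{CAB2024} should read $x^{1/2}$.}
\end{remark}

\citet{CAB2024} ask whether further inconsistency indices lead to the same completion. Step~2 provides a family of such indices.

\begin{remark} \label{Rem2}
Let $f \colon \mathbb{R} \to \mathbb{R}$ be differentiable and strictly convex, and measure inconsistency by the sum of $f(\log \pi)$ over the eight $3$-cycle products $\pi$. Under the assumptions of Theorem~\ref{Theo1}, this index is strictly convex in the variables $t_{ij}$ for the same reason as $S_3$. With $s = \log \alpha = - \log \beta$, its derivative with respect to $t_{ij}$ at $\bB$ is $f'(s) + f'(-s) - f'(-s) - f'(s) = 0$. So $\bB$ is its only minimiser, whatever $f$ is chosen.
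\end{remark}

The theorem is false for five alternatives \citep[Lemma~2]{CAB2024}, and one can see where the cancellation is lost.

\begin{remark} \label{Rem3}
If $n=5$, the arc of a missing comparison lies on three $3$-cycles. The calculation of Step~1 shows that their products in $\bB$ satisfy $\alpha \beta \gamma = 1$. The corresponding derivative of $S_3$ is now
\[
\alpha + \beta + \gamma - \frac{1}{\alpha} - \frac{1}{\beta} - \frac{1}{\gamma} = (\alpha - 1)(\beta - 1)(\gamma - 1),
\]
which is zero only if one of the three products equals one.
\end{remark}

\section{Conclusion} \label{Sec4}

The theorem of \citet{CAB2024} has been derived from the first-order conditions of least squares, the convexity of the exponential function, and the definition of the determinant. The argument also explains the coincidence. For four alternatives, the dominant eigenvalue is an increasing function of $S_3$ and $S_4$, and there is no trade-off between these two sums when the missing entries are chosen.

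Two questions on larger matrices are not addressed here; the first refines a problem raised by \citet{CAB2024}:
\begin{itemize}
\item
Which graphs on at least five vertices force the two completions to agree for all values of the known comparisons?
\item
Can the distance between the two completions be bounded sharply in terms of cycle products?
\end{itemize}

\end{document}
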